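# A Cubic Law for Distributed Optimization over State-Dependent Networks with Correlated Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine, up to logarithmic factors, how many rounds $m$ agents need to solve a convex problem of fixed dimension over a noisy time-varying network. In each round every agent transmits one bounded real number and observes a weighted sum of its differences with its neighbors, plus noise. The graph is always connected and may depend on the transmitted signals. The noise is any martingale difference with conditional variance at most $\mu^2$, possibly correlated across agents, where $\mu$ lies between an absolute constant and $m$. In the worst case over such networks, minimizing an average of Lipschitz convex functions over private constraint sets to accuracy $\varepsilon$ takes $\tilde\Theta(\mu^2m^2\min\{m,\varepsilon^{-2}\})$ rounds. The lower bound allows arbitrary coding and memory, uses graphs of logarithmic degree, and already holds for averaging one bit per agent. Constrained consensus, in contrast, is only quadratic in $m$. The main tool is a simulation of the network, for independent inputs, by a public polling channel that is used about once every $\mu^2m^2$ rounds. If the graphs are instead predetermined with degree at most $\sqrt m$, and the noise is independent and Gaussian, the factor $m^2$ can be lowered to $m^{3/2}$.**

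## I. Introduction

Two basic tasks for a network of agents are to agree on a point that satisfies all of their private convex constraints, and to find such a point that minimizes the average of their private costs [14]. Srivastava, Nedić and Stipanović [18] showed that both tasks remain solvable when the links are noisy and the graph changes at every instant. Their results are asymptotic. Later work gives rates for particular noise-tolerant recursions; see, for example, [12], [17]. Such rates do not tell us whether slow convergence is the fault of the recursion or of the network.

In this paper we find the time required by the best algorithm. Up to logarithmic factors, and in fixed dimension, it is

$$\mu^2m^2\log(1/\varepsilon)\ \text{ for constrained consensus},\qquad \mu^2m^2\min\{m,\varepsilon^{-2}\}\ \text{ for optimization}.$$

The second formula is our main result. It says that accurate optimization takes cubic time, and that no algorithm does substantially better than letting a sample of the agents broadcast their data one after another. The lower bound comes from a simulation theorem that applies to any task with independent inputs.

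We assume what the convergence proofs of [18] use: connected graphs, symmetric bounded weights, and noise with zero mean and bounded variance given the past and the current weights. As in the algorithms of [18], an agent sees the network only through a noisy Laplacian term. The paper [18] also lists independence of the noise across links. Its proofs do not use this hypothesis, and **we do not assume it**. Our cubic lower bound uses correlated, heavy-tailed, signal-dependent noise, and graphs that react to the signals. (State-dependent graphs are also studied in [11].) Some such freedom is necessary, since Theorem 4 gives faster algorithms for predetermined graphs of degree at most $\sqrt m$ with independent Gaussian noise.

On a fixed graph with independent binary symmetric channels, noise can be coded away with logarithmic overhead [16]; information-theoretic lower bounds for fixed noisy networks appear in [2]. Without noise, linear averaging on time-varying graphs of bounded degree takes $O(m^2\log(1/\varepsilon))$ rounds [13]. A matching bound is known for a class of smooth memoryless algorithms [15], and optimal noiseless first-order methods are given in [10]. With noise and uniformly random contacts, spreading one bit takes nearly linear time [4], [6].

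The closest lower bound we know is that of Blanc, Di Luna and Viglietta [3], for noiseless one-bit signals. It concerns deterministic algorithms that list all inputs, and it becomes cubic when each input has about $m\log m$ bits. Ours holds for randomized algorithms with one input bit per agent and one output bit.

Several ingredients are borrowed. Joining agents whose messages are useless to each other is a device from dynamic networks [7], [3]. Hiding a small mean in a rare large event is standard in stochastic optimization [1]. Lemma 4 is an elementary case of the distributed detection bounds of [5], and our upper bounds use quantized cutting planes as in [19]. The new step is the simulation theorem, together with the graph construction behind it.

Section II introduces the model and treats constrained consensus. Section III proves the simulation theorem and the results on optimization. Section IV concludes.

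*Notation.* Logarithms are natural, and $P_X[\cdot]$ is the Euclidean projection. The letters $c,C$ denote positive absolute constants, and $C_n$ a constant depending only on the dimension $n$. Their values may change between occurrences. A tilde, as in $\tilde\Theta$, hides powers of $\log(m/\varepsilon)$.

## II. Constrained Consensus

There are $m\ge2$ agents. Agent $i$ privately holds a closed convex subset $X_i$ of the unit ball of $\mathbb R^n$, and $X=\bigcap_iX_i$ is nonempty. Each agent knows $m,\mu,\varepsilon$ and its own index. It has private coins and unlimited memory and computing power.

In round $k$, agent $i$ chooses a signal $u_i(k)\in[0,1]$ as a function of its data, its coins and its earlier observations. The network then chooses weights $r_{ij}(k)$, and the agent observes only

$$y_i(k)=b_i(k)+\xi_i(k),\qquad b_i(k)=\sum_j r_{ij}(k)\,[u_j(k)-u_i(k)].\tag{1}$$

For $n=1$ the algorithms of [18] have this form, after an affine rescaling of the iterates.

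After $T$ rounds each agent outputs a point $x_i$. The outputs form an *$\varepsilon$-consensus* if $x_i\in X_i$ and $\|x_i-x_j\|\le\varepsilon$ for all $i,j$.

### A. Model Assumptions

Let $\mathcal F_k$ contain everything determined before the noise of round $k$ is drawn, including the signals and weights of that round. Let $\mu\ge1$.

*Assumption 1:* The weights are symmetric, the nonzero weights lie in $[1,10]$, and they form a connected graph in every round.

*Assumption 2:* For all $i$ and $k$, $\mathbb E[\xi_i(k)\mid\mathcal F_k]=0$ and $\mathbb E[\xi_i(k)^2\mid\mathcal F_k]\le\mu^2$.

An *admissible network* is any rule that draws the weights and the noise, from the signals seen so far and its own coins, subject to these assumptions. Let $T_{\rm con}$ be the least $T$ for which some algorithm reaches an $\varepsilon$-consensus with probability at least $2/3$, on every instance and every admissible network.

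### B. Preliminary Results

We use two known results.

1. *Freedman's inequality* [8]. If a martingale $D$ starts at zero, has increments bounded by $B$, and has total conditional variance at most $v$, then $\Pr(\max_t|D_t|\ge h)\le2\exp(-h^2/(2v+2Bh/3))$.
2. *Grünbaum's theorem* [9]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

*Lemma 1:* Let each agent hold a bit, and let $0<\beta<1/2$. On every admissible network, all agents can learn the OR of the bits, with probability at least $1-\beta$, in $T=\lceil500\mu^2m^2\log(2m/\beta)\rceil$ rounds.

*Proof:* Agents holding a one start active, and the others start passive. Active agents send $1$ and passive agents send $0$. A passive agent clips each observation to $[-M,M]$, where $M=20\mu^2m$, and adds it to a counter. It becomes active when the counter reaches $T/(4m)$. At the end, the active agents answer one.

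For a passive agent, $0\le b_i\le10m\le M/2$. Hence clipping changes $y_i$ by at most $(|\xi_i|-M/2)_+\le\xi_i^2/(2M)$, and changes its conditional mean by at most $1/(40m)$. It does not increase the conditional variance. Apply Freedman's inequality with $B=2M$, $v=\mu^2T$ and $h=T/(10m)$. With probability at least $1-\beta$, every counter stays within $T/(8m)$ of the sum of $b_i$ over that agent's passive rounds so far. Assume this event.

If all bits are zero, then $b_i=0$ up to the first activation, so no activation occurs.

Suppose some bit is one and some agent is still passive at the end. In every round an edge joins an active agent to a passive one, so the sums above total at least $T$. But each sum is at most $T/(4m)+T/(8m)+10m<T/m$, a contradiction. ■

We now introduce an idealized channel. In a *poll*, the agents are placed in a publicly known order, each decides whether to volunteer, and the first volunteer (or the absence of one) is announced to all. A *polling protocol* is a bounded sequence of polls, and may use private and public coins. Its *public record* consists of the public coins and the announcements.

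The public record determines whether another poll is held and in what order. Each agent's decisions and output depend only on its input, its coins and the public record. Note that a designated agent can announce a bit with one poll.

*Lemma 2:* A polling protocol with at most $Q$ polls and no public coins can be executed on every admissible network in $C\mu^2m^2Q\log m\,\log(mQ)$ rounds, with failure probability at most $0.01$.

*Proof:* Bisection finds the outcome of a poll with $\lceil\log_2(m+1)\rceil$ OR computations. Apply Lemma 1 and a union bound. ■

### C. Number of rounds

*Theorem 1:* For $\mu\ge3$ and $0<\varepsilon\le1/10$,

$$c\,\mu^2m^2\log\tfrac1\varepsilon\ \le\ T_{\rm con}\ \le\ C_n\,\mu^2m^2\log\tfrac1\varepsilon\;\log^2\!\big(m\log\tfrac1\varepsilon\big).$$

The lower bound holds even if the graphs are predetermined trees of degree at most three.

*Proof: Upper bound.* Fix $x^*\in X$. The agents maintain a public convex body $K$ containing the ball of radius $\varepsilon/2$ about $x^*$. Initially $K$ is the ball of radius $2$ about the origin.

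Let $z$ be the centroid of $K$, and poll the agents with ${\rm dist}(z,X_i)>\varepsilon/2$. If there are none, each agent outputs $P_{X_i}[z]$. Otherwise the announced agent knows a halfspace $H$, with $z$ on its boundary, that contains the $\varepsilon/2$-neighborhood of its set.

By John's theorem, in suitable public affine coordinates $K$ lies between concentric balls of radii $1$ and $n$. In these coordinates, round $H$ outward to a halfspace $H'\supseteq K\cap H$ described by $C_n$ bits. By Grünbaum's theorem, a fine enough rounding gives ${\rm vol}(K\cap H')\le\frac34{\rm vol}(K)$. The agent announces $H'$, and $K$ is replaced by $K\cap H'$. Comparing volumes, the procedure stops within $C_n\log(1/\varepsilon)$ polls. Apply Lemma 2.

*Lower bound.* Let $X_1=\{\theta\}$, where $\theta$ is uniform on a $3\varepsilon$-separated subset of the unit ball with $N\ge(3\varepsilon)^{-n}$ points. All other sets equal the unit ball. Agents $2,\dots,m$ form a fixed path. In each round, agent $1$ is attached to an independent uniform agent $J$ of this path. All weights are $1$.

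Put $M=m-1$. For $j\ge2$, let $\pi_j$ be the contribution of the path to $b_j$, and let $v_j=(\mathbf 1\{J=j\}-1/M)(u_1-u_j)$. Then $\|v\|_1\le2$, and $v$ averages to zero over $J$. Given $J$, draw $\sigma\in\{\pm1\}^M$ with probabilities $2^{-M}(1+\langle\sigma,v\rangle/2)$. Independently, draw a sign $\chi$ with mean $2u_1/(\mu M)$. Agent $1$ gets no noise, and for $j\ge2$,

$$y_j=\pi_j-u_j/M+2\sigma_j+\mu\chi/2.$$

Given $J$, this has mean $b_j$ and variance at most $4+\mu^2/4\le\mu^2$. So every fixed sequence of values of $J$ defines an admissible network.

Averaged over $J$, the vector $\sigma$ is uniform and independent of $\chi$. Thus the conditional law of $(\sigma,\chi)$ has relative entropy at most $4/(\mu M)^2$ from the uniform law. The observations of agents $2,\dots,m$ are functions of their coins and of these pairs, so the mutual information satisfies $I(\theta;x_2)\le4T/(\mu M)^2$. An $\varepsilon$-consensus identifies $\theta$ from $x_2$. Fano's inequality therefore gives $I(\theta;x_2)\ge\frac23\log N-\log2\ge c\log(1/\varepsilon)$. ■

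## III. Distributed Optimization

Each agent now also holds a cost $f_i$, and the problem is

$$\text{minimize }\ f(x)=\frac1m\sum_{i=1}^mf_i(x)\quad\text{subject to }\ x\in X.$$

Let $f^*$ be the optimal value. Define $T_{\rm opt}$ as we defined $T_{\rm con}$, with the further requirement that $f(x_i)\le f^*+\varepsilon$ for all $i$.

### A. Assumptions

*Assumption 3:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz, and is known to agent $i$.

The lower bound therefore also applies to agents that have only noisy subgradients of their costs.

### B. Origin of the cubic cost

We first describe the construction informally, for binary signals. Suppose the network can predict, within a constant factor, how many agents will send the less common symbol. It can then wire these agents so that each one's expected observation is a number fixed in advance, using only $O(\log m)$ links to the majority. If those links end at random agents, each majority agent receives an unpredictable mean of size about $1/m$.

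Noise of variance $\mu^2$ can withhold such a mean in all but a fraction $1/(\mu m)^2$ of the rounds. In the remaining rounds the mean can be estimated by a few polls. Polls keep the agents conditionally independent, and this independence makes the next prediction possible.

### C. Preliminary Results

Call two product laws of the inputs *comparable* if, for each agent, the density of one marginal with respect to the other lies in $[1/2,2]$.

*Lemma 3:* Under a product law, at any stage of a polling protocol, the agents' pairs (input, private coins) are independent given the public record. For comparable laws, the conditional laws of each agent's pair have density ratio in $[1/4,4]$.

*Proof:* Fix the public coins. The event that a given sequence of announcements occurs is an intersection of $m$ events, one for each agent's pair. Conditioning on it preserves independence. It multiplies each density ratio by a ratio of probabilities that lies in $[1/2,2]$. ■

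Let $\mathsf P_0$, $\mathsf P_+$ and $\mathsf P_-$ be the laws of independent signs $\theta_1,\dots,\theta_m$ with means $0$, $\gamma$ and $-\gamma$, where $0<\gamma\le1/20$. Both $\mathsf P_+$ and $\mathsf P_-$ are comparable to $\mathsf P_0$.

*Lemma 4:* Suppose that after a polling protocol, agent $1$ decides between $\mathsf P_+$ and $\mathsf P_-$, and is correct with probability at least $0.6$ under each. Then the number of polls $Q$ satisfies

$$\mathbb E_0Q\ge\frac1{200\gamma^2\log(m+1)}.$$

*Proof:* Append the decision to the public record $\Pi$; Lemma 3 still applies. Let $H$ be the entropy of $\Pi$ given the public coins, under $\mathsf P_0$. The possible sequences of announcements form a prefix code on $m+1$ letters, so $H\le\mathbb E_0Q\,\log(m+1)+\log2$.

Put $a_i=\mathbb E_0[\theta_i\mid\Pi]$. By Pinsker's inequality and independence of the inputs,

$$\tfrac12\sum_i\mathbb E_0a_i^2\le\sum_iI(\theta_i;\Pi)\le I(\theta;\Pi)\le H.$$

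By Lemma 3, the law of $\Pi$ under $\mathsf P_\pm$ has density $\prod_i(1\pm\gamma a_i)$ with respect to its law under $\mathsf P_0$. By Jensen's inequality, the Hellinger affinity of the two laws is

$$\mathbb E_0\prod_i(1-\gamma^2a_i^2)^{1/2}\ \ge\ \exp\Big(-\gamma^2\sum_i\mathbb E_0a_i^2\Big)\ \ge\ e^{-2\gamma^2H}.$$

Their total variation distance is at least $0.2$, so the affinity is at most $\sqrt{0.96}\le e^{-0.02}$. Hence $H\ge1/(100\gamma^2)\ge4$, and the claim follows. ■

We now prepare a single round of the simulation. For the rest of this subsection, $m$ exceeds a large absolute constant.

A *profile* is a measure $\lambda$ on $[0,1]$ of mass $m$. Let $\Phi:[0,m]\to[0,1]$ be its nondecreasing quantile function. The *rank* of a signal $u$ is

$$q=\lambda([0,u))+U\lambda(\{u\}),$$

where $U$ is a fresh uniform variable on $[0,1]$. If $u$ has law $\lambda/m$, then $q$ is uniform on $[0,m]$ and $\Phi(q)=u$ almost surely.

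Divide $[0,m]$ into equal *blocks* of length $\ell\in[400\log m,800\log m]$. Call a configuration $(u_i,q_i)_{i\le m}$ *typical* if $u_i=\Phi(q_i)$ for all $i$ and each block contains between $\ell/8$ and $8\ell$ ranks.

Bisect $[0,1]$ repeatedly, always keeping a closed half of larger $\lambda$-mass, and let $u_0$ be the limit point. Then

$$\lambda([u_0-\rho/2,\,u_0+\rho/2])\ge m\rho/2\qquad\text{for }\rho=1,\tfrac12,\tfrac14,\dots\tag{2}$$

Let $\rho_0$ be the smallest such $\rho$ with $m\rho\ge8\ell$, so that $\rho_0<16\ell/m$. For these dyadic $\rho\in[\rho_0,1/2]$ and for $s=\pm1$, define

$$V_0=\{i:|u_i-u_0|\le\rho_0\},\qquad S=\{i:\rho<s(u_i-u_0)\le2\rho\},\qquad B_\rho=\{i:|u_i-u_0|\le\rho/2\}.$$

The *core* $V_0$ and the $O(\log m)$ *shells* $S$ partition the agents. In a formula involving a shell, $\rho$ and $s$ denote its radius and sign.

The ranks belonging to a shell form an interval $I=\{q:\rho<s(\Phi(q)-u_0)\le2\rho\}$. Put $p=\min\{1,4\ell/|I|\}$. For $i\in S$, let $o_i$ be the oscillation of $\Phi$ on $I\cap[q_i-2\ell,q_i+2\ell]$, and set

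$$h_i=3\rho p+o_i\le4\rho,\qquad g_i=-sh_i,\qquad H_S=\sum_{i\in S}h_i.$$

For $i\in V_0$ set $g_i=0$. An agent can compute $g_i$ from the profile and its own signal and rank. Finally, with $\bar u$ the mean signal in the core, define

$$e_i=\sum_{S}\mathbf 1\{i\in B_\rho\}\,\frac{sH_S}{|B_\rho|}+\mathbf 1\{i\in V_0\}\,\frac\ell4(\bar u-u_i).\tag{3}$$

*Lemma 5:* In a typical configuration, $|B_\rho|\ge m\rho/32$, $|V_0|\ge\ell/4$ and $H_S\le200\ell\rho$. If $p<1$, then $p|S|\ge\ell/4$.

*Proof:* An interval of length $L$ contains at most $8L+16\ell$ ranks. If $L\ge4\ell$, it contains at least $(L/\ell-2)\ell/8\ge L/16$ ranks. Together with (2) and $V_0\supseteq B_{\rho_0}$, this gives the three lower bounds. It also gives $p|S|\le48\ell$.

Each point lies in at most $48\ell$ of the windows $[q_i-2\ell,q_i+2\ell]$, and $\Phi$ increases by at most $\rho$ on $I$. Hence $\sum_{i\in S}o_i\le48\ell\rho$, and $H_S\le192\ell\rho$. ■

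The next lemma builds a graph whose effect is $g_i+e_i$, apart from fluctuations that can be hidden in independent fair signs.

*Lemma 6:* There is an absolute constant $A$ with the following property. For every profile and typical configuration, there is a joint law of a weighted graph $G$ and a vector $\sigma$ such that:

1. $\sigma$ is uniform on $\{\pm1\}^m$;
2. with probability at least $1-m^{-9}$, the graph satisfies Assumption 1, has degrees at most $C\log m$, and obeys
$$\big|\,g_i+e_i+A\,\mathbb E[\sigma_i\mid G]-b_i\,\big|\le m^{-10}\quad\text{for all }i,\tag{4}$$
where $b_i$ is computed from $G$ as in (1).

*Proof: Step 1 (the graph).* Join the agents of each shell by a path with unit weights, in order of rank. Let $\pi_i$ be the contribution of this path to $b_i$. Every block is occupied, so consecutive ranks differ by at most $2\ell$. Hence $|\pi_i|\le o_i$. Also $\sum_{i\in S}\pi_i=0$.

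For $i\in S$ and $j\in B_\rho$, put

$$F_i=h_i+s\pi_i\in[3\rho p,\,5\rho],\qquad \bar w_{ij}=\frac{F_i}{|B_\rho|\,|u_i-u_j|},\qquad d_i=\sum_{j\in B_\rho}\bar w_{ij}.$$

Since $\rho/2\le|u_i-u_j|\le5\rho/2$, we have $p\le d_i\le10$. Independently for each shell agent $i$, draw $J_i\in B_\rho\cup\{\text{none}\}$ with

$$\Pr(J_i=j)=p_{ij}:=\bar w_{ij}/\max\{1,d_i\}.$$

If $J_i$ is an agent, join it to $i$ with weight $\max\{1,d_i\}$. Finally, join each pair of core agents with weight $1$, independently with probability $\ell/(4|V_0|)$.

*Step 2 (connectivity and degrees).* Each shell agent draws a link with probability at least $p$. By Lemma 5, a nonempty shell has no link to $B_\rho$ with probability at most $e^{-\ell/4}$. A union bound over cuts shows that the core is disconnected with probability at most $\sum_{a\ge1}m^ae^{-a\ell/8}$. Each $B_\rho$ lies within the core and the shells of smaller radius. So, outside these events, $G$ is connected.

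The expected number of links that an agent receives from the shells is at most $\sum_S2H_S/(\rho|B_\rho|)\le C$, by Lemma 5 and a geometric sum. Its expected number of core links is at most $\ell/4$. Chernoff's bound shows that all degrees are at most $C\log m$, except with probability $m^{-10}$.

*Step 3 (the mean).* The path and its own link give a shell agent the mean contribution $\pi_i-sF_i=g_i$. The links from $S$ give each $j\in B_\rho$ the mean contribution $s\sum_{i\in S}F_i/|B_\rho|=sH_S/|B_\rho|$. The core links give the last term of (3). Therefore $\mathbb Eb_i=g_i+e_i$.

*Step 4 (the fluctuation).* Say that a shell link is owned by the agent that drew it, and a core link by its endpoint of smaller index. Write $b-\mathbb Eb=Z^1+v$. Here $Z^1_i$ is the centered contribution to $b_i$ of the random links owned by $i$, and $v_i$ is that of the other random links at $i$.

The coordinates of $Z^1$ are independent. Those of $v$ are not, because each $J_i$ takes only one value. To remove this dependence, extend $J_i$ to a sequence of independent copies whose first term is $J_i$. Let $N_{ij}$ count the occurrences of $j$ among the first $N_i$ terms, where $N_i$ is an independent Poisson variable of mean $1$. The $N_{ij}$ are independent Poisson variables with means $p_{ij}$. Since $\Pr(N_i\ge1)=1-1/e$ and $\mathbb E(N_i-1)_+=1/e$,

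$$\mathbb E[N_{ij}-p_{ij}\mid G]=(1-1/e)\,(\mathbf 1\{J_i=j\}-p_{ij}).$$

Obtain $Z^2$ from $v$ by replacing each $\mathbf 1\{J_i=j\}-p_{ij}$ with $(N_{ij}-p_{ij})/(1-1/e)$. Then $Z^2$ has independent centered coordinates, and

$$b-\mathbb Eb=\mathbb E[Z^1+Z^2\mid G].\tag{5}$$

*Step 5 (the signs).* For a shell agent, $|Z_i^1|\le13$. Every other coordinate $Z$ of $Z^1$ or $Z^2$ has the form $\sum_aw_a(Y_a-\mathbb EY_a)$, where the $Y_a$ are independent Bernoulli or Poisson variables and $|w_a|\le20$. By Lemma 5,

$$\sum_a|w_a|\,\mathbb EY_a\le2\sum_S\frac{H_S}{|B_\rho|}+\frac{\ell\rho_0}2\le\frac{C\log^2m}m.$$

With $t=(\log m)/40$, convexity gives $e^{t|w_a|}-1\le|w_a|\sqrt m/20$. Hence $\mathbb E\exp(t\sum_a|w_a|Y_a)\le2$, and $\Pr(|Z|>x+1)\le2m^{-x/40}$ for $x\ge0$.

Let $\bar Z$ be $Z$ clipped to $[-A/4,A/4]$ and then recentered. For a large absolute constant $A$, every coordinate satisfies $|\bar Z|\le A/2$ and $\mathbb E|Z-\bar Z|\le m^{-30}$.

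Choose $a\in\{1,2\}$ by a fair coin. Given all the preceding variables, draw independent signs $\sigma_i$ with means $2\bar Z_i^a/A$. For either value of $a$ these means are independent and centered, so $\sigma$ is uniform. Moreover,

$$A\,\mathbb E[\sigma_i\mid G]=\mathbb E[\bar Z_i^1+\bar Z_i^2\mid G].$$

By Step 3 and (5), the left side of (4) has expectation at most $2m^{-30}$. Markov's inequality and Step 2 complete the proof. ■

*Lemma 7:* Suppose the profile is public and each agent knows its signal and rank. There is a procedure, called a *survey*, that uses at most $Cm$ polls and gives each agent a number $\hat e_i$. In a typical configuration it uses at most $C\log^2m$ polls on average, and

$$\mathbb E\hat e_i=e_i,\qquad \mathbb E\hat e_i^{\,2}\le\zeta^2,\qquad\text{where }\zeta=C\log^2m/m.$$

*Proof:* The survey has three independent parts.

1. Each shell agent marks itself with probability $h_i/(4\rho)$. Repeated polls list the marked agents of each shell. Their number $N_S$ has mean $H_S/(4\rho)\le50\ell$ and second moment at most $C\ell^2$.
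2. For each $\rho$, give the agents independent public exponential clocks of mean $1$, and poll $B_\rho$ in the order of the clocks. This reveals the smallest clock $\tau_\rho$ in $B_\rho$, which is exponential with mean $1/|B_\rho|$.
3. Poll the core in a uniformly random order. The announced agent $J$ then announces a sign $\chi$ with mean $(u_J-u_0)/\rho_0$.

If $B_\rho$ or the core is empty, set the corresponding variable to zero. Define

$$\hat e_i=\sum_S\mathbf 1\{i\in B_\rho\}\,4s\rho N_S\tau_\rho+\mathbf 1\{i\in V_0\}\,\frac\ell4(u_0+\rho_0\chi-u_i).$$

Its mean is (3). By Lemma 5, each of the $O(\log m)$ shell terms has $L^2$ norm at most $C\ell/m$. The core term is at most $8\ell^2/m$ in absolute value. The number of polls is $\sum_SN_S+O(\log m)$. ■

### D. Number of rounds

We first prove a converse to Lemma 2. The inputs and outputs may be arbitrary.

*Theorem 2 (simulation):* There are absolute constants $m_0,\mu_0$ such that the following holds for $m\ge m_0$ and $\mu\ge\mu_0$. Fix an algorithm with $T\le m^6$ rounds and a product law $\mathsf P$ of the inputs. There exist an admissible network with degrees at most $C\log m$, and a polling protocol, such that under every product law comparable to $\mathsf P$:

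1. the joint laws of inputs and outputs, for the algorithm on this network and for the protocol, are within $1/m$ in total variation;
2. the expected number of polls is at most $CT\log^6m/(\mu^2m^2)$.

*Proof: The protocol.* Each agent runs the algorithm on simulated observations. Suppose rounds $1,\dots,k-1$ have been defined, and let $\Pi$ be the public record so far. Agent $i$ computes its signal $u_i(k)$. The profile of round $k$ is

$$\lambda=\sum_i\mathsf P\big(u_i(k)\in\cdot\mid\Pi\big).$$

It is always computed for the protocol run under $\mathsf P$, so it is a fixed function of $\Pi$.

Each agent privately draws its rank and a fair sign $\sigma_i$. A public coin $L$ equals $1$ with probability $\delta=2\zeta^2/\mu^2$, and equals $0$ otherwise. A survey is held when $L=1$. The simulated observation is

$$y_i=g_i+A\sigma_i+L\,\hat e_i/\delta.\tag{6}$$

Let the inputs have any product law comparable to $\mathsf P$. By Lemma 3, the ranks are independent given $\Pi$. Under $\mathsf P$ each block contains $\ell$ ranks in conditional expectation, so under the actual law this expectation lies in $[\ell/4,4\ell]$. Likewise $u_i=\Phi(q_i)$ almost surely. By Chernoff's bound, the configuration is atypical with probability at most $2me^{-\ell/32}\le m^{-9}$.

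By Lemma 7, the expected number of polls is therefore at most $CT\delta\log^2m$. This proves the second claim.

*The network.* The network keeps its own copy of the public record. It can do so because a survey requires only the signals, the ranks and fresh coins. In each round it computes the profile and draws the ranks. If the configuration is typical, it draws $G$ from its law in Lemma 6.

If the configuration is atypical, or $G$ violates conclusion 2 of that lemma, the network *gives up*. It then uses a fixed path with no noise in this round and all later rounds.

Otherwise it uses $G$. After fixing $G$, it draws $\sigma$ from its conditional law given $G$. It independently draws $L$ and the coins of the survey, and forms (6). By Lemma 7 and (4), the conditional mean of (6) given $\mathcal F_k$ is $b_i+\nu_i$, where $|\nu_i|\le m^{-10}$. The network removes this bias by independently adding $-{\rm sign}(\nu_i)$ with probability $|\nu_i|$, and delivers the result.

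The resulting noise has conditional mean zero. Its conditional variance is at most

$$A^2+\zeta^2/\delta+1=A^2+\mu^2/2+1\le\mu^2,$$

provided $\mu_0^2\ge2(A^2+1)$. So the network is admissible for all inputs.

*Coupling.* In Lemma 6 the vector $\sigma$ is uniform for every typical configuration. Hence the two executions can be coupled to agree until the network gives up or adds a correction. This happens with probability at most $3m^{-9}$ per round, and $3Tm^{-9}\le1/m$. ■

*Theorem 3:* Let Assumptions 1–3 hold. For all $m$ above an absolute constant, $\mu_0\le\mu\le m$ and $0<\varepsilon\le1/50$,

$$\frac{c\,\mu^2m^2\min\{m,\varepsilon^{-2}\}}{\log^7m}\ \le\ T_{\rm opt}\ \le\ C_n\,\mu^2m^2\min\{m,\varepsilon^{-2}\}\,\log^5\frac m\varepsilon.$$

The lower bound holds for linear costs, identical constraint sets and graphs of degree $O(\log m)$. Both bounds also hold for computing the average of $m$ private signs to within $\varepsilon$.

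*Proof: Lower bound.* Let every $X_i$ be the unit ball, and let $f_i(x)=\theta_i\langle a,x\rangle$, where $a$ is a fixed unit vector and $\theta_i=\pm1$. Write $\bar\theta$ for the average sign, so that $f^*=-|\bar\theta|$. If $|\bar\theta|\ge2\varepsilon$, a correct output has $f(x_1)<0$ and thus reveals the sign of $\bar\theta$. So does an estimate of $\bar\theta$ to within $\varepsilon$.

Take a correct algorithm with $T$ rounds. We may assume $T\le m^6$, since otherwise there is nothing to prove. Put $\gamma=2\varepsilon+10/\sqrt m\le1/20$. By Chebyshev's inequality, under $\mathsf P_\pm$ we have $\pm\bar\theta\ge2\varepsilon$ with probability at least $0.99$.

Apply Theorem 2 with $\mathsf P=\mathsf P_0$. In the resulting protocol, agent $1$ identifies each of $\mathsf P_+$ and $\mathsf P_-$ with probability at least $0.99\cdot\frac23-\frac1m\ge0.6$. By Lemma 4,

$$\frac{CT\log^6m}{\mu^2m^2}\ge\frac1{200\gamma^2\log(m+1)}.$$

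Since $\gamma^{-2}\ge c\min\{m,\varepsilon^{-2}\}$, the lower bound follows.

*Upper bound.* Let $\eta=\varepsilon/10$, and normalize the costs so that $f_i(0)=0$. Put $N=\lceil C_n\varepsilon^{-2}\log(1/\varepsilon)\rceil$. If $N<m$, agent $1$ draws $N$ independent uniform indices and announces them. Otherwise the sample consists of all agents. Let $\hat f$ be the average cost in the sample. By Hoeffding's inequality on a net, $|\hat f-f|\le\eta$ on the ball of radius $2$, with probability at least $0.9$.

Start with $K$ equal to that ball. At each step, let $z$ be the centroid of $K$, and poll the agents with ${\rm dist}(z,X_i)>\eta$.

- If an agent $i$ is announced, it reports the unit vector $d$ in the direction of $z-P_{X_i}[z]$.
- Otherwise $z$ is a *candidate*. The sampled agents report their values and subgradients at $z$, and $d$ denotes the average subgradient.

All reports are rounded to accuracy $\eta/16$. With $\tilde d$ the resulting approximation of $d$, replace $K$ by $\{x\in K:\langle\tilde d,x-z\rangle\le0\}$.

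Let $x^*$ be optimal. Unless $z$ is a candidate with $\hat f(z)\le\hat f(x^*)+\eta$, we have $\langle d,x^*-z\rangle<-\eta$. In that case every $x$ within $\eta/2$ of $x^*$ satisfies

$$\langle\tilde d,x-z\rangle<-\eta+\eta/2+4\eta/16<0.$$

So $\tilde d\ne0$, and this ball survives the cut. By Grünbaum's theorem, a candidate with $\hat f(z)\le\hat f(x^*)+\eta$ appears within $C_n\log(1/\varepsilon)$ steps.

After that many steps, choose the candidate $z$ with the least reported average value, and output $x_i=P_{X_i}[z]$. Then $\|x_i-x_j\|\le2\eta$ and $f(x_i)\le f^*+5\eta$. The protocol uses at most $C_n\min\{m,\varepsilon^{-2}\}\log^3(m/\varepsilon)$ polls, and Lemma 2 gives the bound. For averaging, the sampled agents simply announce their signs. ■

Neither noise nor switching causes the cubic cost alone. Without noise, linear iteration averages in $\tilde O(m^2)$ rounds on graphs of logarithmic degree [13]. On a fixed known graph, the agents can add their inputs along a spanning tree, one link at a time. Protecting each bit by a median of block averages, this takes $\tilde O(\mu^2m)$ rounds under Assumption 2.

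### E. Independent noise on predetermined graphs

Our last result shows that both lower bounds fail for a narrower class of networks.

*Theorem 4:* Suppose the weights satisfy Assumption 1, are fixed in advance (though unknown to the agents), and give degrees at most $\sqrt m$. Suppose the $\xi_i(k)$ are independent centered Gaussian variables of variance at most $\mu^2$, where $1\le\mu\le m$. Then the upper bounds of Theorems 1 and 3 hold with the factor $m^2$ replaced by $m^{3/2}$.

*Proof:* It suffices to compute an OR as in Lemma 1 in $T=\lceil4m/\alpha\rceil$ rounds, where $\alpha=c/(\mu^2\sqrt m\log(m/\beta))$ and $c$ is small.

Agent $i$ sends $(1+z_i)/2$, truncated to $[0,1]$. Active agents keep $z_i=1$. A passive agent starts at $z_i=0$, adds $2\alpha y_i$ in each round, and becomes active when $z_i>1/2$.

Let $W_k=I-\alpha\mathcal L_k$, where $\mathcal L_k$ is the graph Laplacian. This matrix is symmetric, stochastic and positive semidefinite. Define $w(0)=0$ and $w(k)=W_kw(k-1)+2\alpha\xi(k)$.

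We bound $w$ by the classical Nash argument. Let $x$ be a probability vector with $E=\|x\|^2\ge4/m$. Its largest entry is at least $E$, and fewer than $2/E$ entries exceed $E/2$. So $x$ drops by at least $E/2$ along some path with at most $2/E$ edges, and $x'\mathcal L_kx\ge E^3/8$. Thus $\|W_kx\|^2\le E-\alpha E^3/8$. After any $t$ such multiplications, the squared norm is at most $4/m+(1+\alpha t/4)^{-1/2}$. Summing over $t<T$ gives ${\rm Var}\,w_i(k)\le C\alpha\mu^2\sqrt m$. By the Gaussian tail bound, $|w_i(k)|\le1/8$ for all $i$ and all $k\le T$, with probability at least $1-\beta$. Assume this event.

If no agent starts active, then $z=w$ and none becomes active.

Otherwise, define a comparison vector $v$ that equals $7/8$ on active agents. On passive agents it starts at $0$ and follows $v_i\leftarrow(W_kv)_i$. By induction, $0\le v\le7/8$ and $v\le z-w$, so no signal is truncated. Passive agents therefore have $v_i\le5/8$. While a passive agent remains, some edge joins a passive agent to an active one, so $\sum_iv_i$ grows by at least $\alpha/4$ per round. This sum is less than $m$, so all agents are active after $T$ rounds. ■

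## IV. Conclusion

For scalar signals, state-dependent connected graphs and martingale noise that may be correlated across agents, we have found the complexity of both problems of [18] in fixed dimension, up to logarithmic factors, for $\mu_0\le\mu\le m$. Constrained consensus is quadratic in the number of agents, and optimization to accuracy of order $m^{-1/2}$ or finer is cubic. Theorem 2 also turns lower bounds for polling protocols with independent inputs into lower bounds for these networks.

We have not determined whether the cubic bound persists on state-dependent graphs when the noise is independent across agents or light-tailed, or when agents transmit vectors. We also do not know whether the exponent $3/2$ in Theorem 4 is optimal.
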